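# Lower Bounds on the Number of Projections per Iteration for Convex Quadratically Constrained Quadratic Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified alternating direction method of Sun and Zhang treats a semidefinite program of order $n$ with $m$ convex quadratic constraints by one semidefinite projection and $m$ projections onto quadrics per iteration. We ask whether this count can be reduced. We allow every stationary Fejér monotone method whose fixed points give exact solutions and whose iteration consists of affine maps and projections onto semidefinite cones, quadrics and polyhedra, all chosen with full knowledge of the constraints. For $n\ge150m$, there is a nonempty open set of constraint data on which every such method with a single semidefinite projection of order $n$ needs $m$ quadric projections. For $m=o(n^2)$, saving $t\ge1$ of them requires, in the worst case, semidefinite cones of total dimension of order $tn^2$. For exact conic reformulations we obtain the sharp constant: if $t$ is even and $m=o(n^2)$, the smallest additional semidefinite cone that replaces $t$ quadratic constraints has worst-case order $(1+o(1))n\sqrt t$.

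**Key Words:** Alternating direction method, Extension complexity, Lower bound, Quadratic semidefinite optimization

## 1. Introduction

Write $\mathbb S^n$ for the real symmetric matrices of order $n$ with the trace inner product, $\mathbb S^n_+$ for the positive semidefinite cone, and $N=n(n+1)/2$ for the dimension of $\mathbb S^n$. A convex quadratically constrained quadratic semidefinite program (CQCQSDP) minimizes a convex quadratic function over

$$F=\Big\{X\succeq0:\ q_i(X)\equiv\tfrac12\langle X,Q_iX\rangle+\langle B_i,X\rangle+c_i\le0,\ \ i=1,\dots,m\Big\},\tag{1.1}$$

where the operators $Q_i$ are self-adjoint and positive semidefinite. A basic example is

$$\min\ \tfrac12\|X-C\|^2\quad\text{s.t.}\quad X\in F,\tag{1.2}$$

whose solution is the projection $P_F(C)$. In covariance estimation, $C$ is a sample matrix and the constraints are trust regions around earlier estimates. Our lower bounds already hold for (1.2).

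In [16], Sun and Zhang proposed a modified alternating direction method (ADM) for CQCQSDPs. Its attraction is the cost of an iteration, which is one projection onto $\mathbb S^n_+$ and one onto each set $\{q_i\le0\}$. Their motivation was that methods for linearly constrained quadratic semidefinite programs, such as [17], do not cover (1.1). This raises two questions. Are all $m$ projections necessary? And if quadratic constraints are absorbed into a semidefinite constraint, how large must the new cone be?

Ryu [12] and Malitsky and Tam [11] proved lower bounds on the memory of splitting methods. In their model the operators are black boxes, so every resolvent has to be evaluated. Here the $q_i$ are known, and a method may project onto quite different sets. For example, one quadric projection suffices for any $m$ when all $Q_i$ coincide (Section 5).

The second question belongs to the theory of cone lifts of Gouveia, Parrilo and Thomas [8]. General lower bounds come from dimension, from chains of faces [8, 13], and from algebraic degree [7]. Gouveia, Robinson and Thomas [9] treated generic polytopes by counting all coefficients of a lift. For $m$ generic ellipsoids in $\mathbb S^n$, that count gives only an order of about $nm^{1/4}$. Standard Schur complement constructions (cf. [1]) give an order of about $\min\{nm,n^2\}$. Recently, Li and Shu [10] determined the semidefinite extension complexity of the Euclidean ball, which settles the case of one ellipsoid. We know of no matching bounds for a growing number of general ellipsoids. Nor do we know of bounds on the number of projections for methods that need not come from a convex reformulation.

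This paper proves three results. Let $p$ be the number of quadrics used, $t=m-p\ge1$ the number saved, and $K$ the total dimension of the semidefinite cones used. The lower bounds assume generic $Q_i$ and a nondegenerate feasible point at which all $m$ constraints are active. We call such a point a corner.

1. If $n\ge150m$ and there is a corner of rank $\lfloor n/2\rfloor$, then every method in the class of Definition 2.1 has $K>N$ (Theorem 4.4). Thus not even one projection of the modified ADM can be saved without more semidefinite work.
2. If there is a corner of rank $n$, then every such method has $K\ge\frac t4(N-22m)$ (Theorem 4.3).
3. If there is a corner of rank $n$, then every exact conic reformulation has $K\ge\max\{t,2\}(N-11m)$, not counting the constraint $X\succeq0$ (Theorem 3.3). For $m=o(n^2)$ this is asymptotically attained when $t$ is even, when $t=1$, and when $t\to\infty$ (Theorem 2.5).

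We count parameters in a second derivative at one point, rather than in the whole method or lift. For lifts, we differentiate the factorization of [8]. Related local arguments appear in [10, 14]. For methods, the reduction of a computation to its second-order terms goes back to Strassen [15]. The additional difficulty is that the fixed point equations may be singular everywhere.

Section 2 defines the class of methods and gives the upper bound. Section 3 treats reformulations and Section 4 treats general methods. Section 5 applies the bounds to covariance estimation, and Section 6 lists what remains open.

## 2. The Algorithms

By a *quadric* we mean a second-order cone or a nonempty set $\{q\le0\}$ with $q$ convex quadratic. An *elementary set* is a positive semidefinite cone, a quadric, or a nonempty polyhedron, in any finite dimension. For a finite list of elementary sets, $p$ is the number of quadrics and

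$$K=\sum_l k_l(k_l+1)/2,$$

where the $k_l$ are the orders of the semidefinite cones. Polyhedra are not counted.

A *reformulation* of $F$ is a description

$$F=\{X\succeq0:\ \exists y,\ \mathcal A_j(X,y)\in\Omega_j,\ j=1,\dots,L\}\tag{2.1}$$

with affine maps $\mathcal A_j$ and elementary sets $\Omega_j$. Only the $\Omega_j$ contribute to $p$ and $K$.

**Definition 2.1.** An *admissible method* for $F$ has a finite-dimensional state $w$. In one iteration it computes

$$u_j=P_{\Omega_j}\big[a_j(C,w,u_1,\dots,u_{j-1})\big],\qquad j=1,\dots,L,$$

then the new state $T_C(w)=a_0(C,w,u)$ and an output $o(C,w,u)\in\mathbb S^n$. The $\Omega_j$ are elementary sets, and the maps $a_j$ and $o$ are affine. These sets and maps may depend on the constraint data in any way. For every $C\in\mathbb S^n$ we require:

(a) at every fixed point of $T_C$ the output is $P_F(C)$;

(b) there are a point $w^*$ and a norm such that $\|T_C(w)-w^*\|\le\|w-w^*\|$ for all $w$.

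For a method, every semidefinite projection contributes to $K$. For a cyclic scheme, one iteration means one full cycle.

We now write the method of [16] in this form. Consider minimizing $\frac12\langle x,Q_0x\rangle+\langle b,x\rangle$ over an intersection $\mathcal C\cap\bigcap_i\Omega_i$ of closed convex sets, with $Q_0\succeq0$. Let $\gamma>\lambda_{\max}(Q_0)$, $\beta_i>0$, and $\alpha=(\gamma+\sum_i\beta_i)^{-1}$.

**Algorithm 2.2. The Modified ADM**

The state is $w=(x,(z_i)_i)$.

*Step 1.* $y_i=P_{\Omega_i}(z_i)$ and $r_i=2y_i-z_i$.

*Step 2.* $x^+=P_{\mathcal C}\big[\alpha\big(\gamma x-Q_0x-b+\sum_i\beta_ir_i\big)\big]$.

*Step 3.* $z_i^+=z_i+x^+-y_i$.

The multipliers of [16] are $\beta_i(y_i-z_i)$. The next fact is standard, and we include its proof to verify Definition 2.1.

**Proposition 2.3.** *The iteration map $T$ of Algorithm 2.2 is firmly nonexpansive in a Euclidean norm. Its fixed points correspond to the solutions of the KKT system*

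$$0\in Q_0x+b+N_{\mathcal C}(x)+\sum_iN_{\Omega_i}(x).$$

**Proof.** Put $H=\gamma I-Q_0\succ0$. Step 2 says that

$$H(x^+-x)+Q_0x^++b+\sum_i\beta_i(x^+-r_i)\in-N_{\mathcal C}(x^+).\tag{2.2}$$

Let $\delta$ denote differences between the quantities computed from two states. Monotonicity of $Q_0+N_{\mathcal C}$ gives

$$\|2\delta x^+-\delta x\|_H^2+\sum_i\beta_i\|2\delta x^+-\delta r_i\|^2\le\|\delta x\|_H^2+\sum_i\beta_i\|\delta r_i\|^2.$$

Since $\|\delta r_i\|\le\|\delta z_i\|$ and $2z_i^+-z_i=2x^+-r_i$, the map $2T-I$ is nonexpansive. At a fixed point, $y_i=x$ and $x-r_i=z_i-x\in N_{\Omega_i}(x)$, so (2.2) is the KKT system. Conversely, KKT normals $\nu_i\in N_{\Omega_i}(x)$ give a fixed point with $z_i=x+\nu_i/\beta_i$. □

Suppose Slater's condition holds, that is, some $X\succ0$ has all $q_i(X)<0$. Then Algorithm 2.2 applied to (1.2) is admissible, with $p=m$ and $K=N$.

To save quadric projections, we let all absorbed constraints share one identity block, and we let each pair of them share the same columns. We use the converse interlacing theorem of Fan and Pall [6]: if $\lambda_1\le\mu_1\le\lambda_2\le\dots\le\mu_{s-1}\le\lambda_s$, then some $U\in\mathbb R^{s\times(s-1)}$ satisfies $U^TU=I$ and $U^T\operatorname{Diag}(\lambda)U=\operatorname{Diag}(\mu)$.

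**Lemma 2.4.** *Let $Q,Q'$ be positive semidefinite operators on $\mathbb S^n$, let $r\ge1$ be an integer, and put $s=\lceil N/r\rceil+1$. There are a linear map $W:\mathbb S^n\to\mathbb R^{r\times s}$ and a diagonal matrix $0\preceq\Lambda\preceq I$ such that*

$$\langle X,QX\rangle=\langle\Lambda,W(X)^TW(X)\rangle,\qquad\langle X,Q'X\rangle=\langle I-\Lambda,W(X)^TW(X)\rangle.$$

**Proof.** Simultaneous diagonalization writes the two forms as $\sum_j\mu_j\xi_j(X)^2$ and $\sum_j(1-\mu_j)\xi_j(X)^2$. Here $0\le\mu_1\le\dots\le\mu_{r(s-1)}\le1$, and the $\xi_j$ are linear functionals, some possibly zero. Set

$$\Lambda=\operatorname{Diag}(0,\mu_r,\mu_{2r},\dots,\mu_{(s-1)r}).$$

For $b=1,\dots,r$, the numbers $\mu_b,\mu_{r+b},\dots,\mu_{(s-2)r+b}$ interlace the diagonal of $\Lambda$. Let $U_b$ be the corresponding Fan–Pall matrix. Take $U_b(\xi_b(X),\xi_{r+b}(X),\dots)^T$, transposed, as row $b$ of $W(X)$. Summing over the rows gives $\langle\Lambda,W^TW\rangle=\sum_j\mu_j\xi_j^2$ and $\langle I,W^TW\rangle=\sum_j\xi_j^2$. □

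**Theorem 2.5.** *Let $1\le t\le m$ and $\tau=\lceil t/2\rceil$. Every nonempty set (1.1) has a reformulation with $m-t$ quadrics and one semidefinite cone of order*

$$k\le2\sqrt{\tau N}+2\tau+1.$$

*Under Slater's condition it also has a convergent admissible method with $m-t$ quadric projections and two semidefinite projections, of orders $n$ and $k$.*

**Proof.** Pair the first $t$ operators, adding a zero operator if $t$ is odd. Apply Lemma 2.4 to each pair with $r=\lceil\sqrt{\tau N}\rceil$, and place the resulting matrices side by side. We obtain $W(X)\in\mathbb R^{r\times\tau s}$ and diagonal $\Lambda_i\succeq0$ with $\langle X,Q_iX\rangle=\langle\Lambda_i,W(X)^TW(X)\rangle$ for $i\le t$. By the Schur complement, the first $t$ constraints hold if and only if some $S$ satisfies

$$M=\begin{pmatrix}I_r&W(X)\\W(X)^T&S\end{pmatrix}\succeq0,\qquad\tfrac12\langle\Lambda_i,S\rangle+\langle B_i,X\rangle+c_i\le0\quad(i\le t).\tag{2.3}$$

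The order is $k=r+\tau s\le r+\tau(N/r+2)$, which gives the bound.

Apply Algorithm 2.2 to $x=(X,M)$ with $\mathcal C=\mathbb S^n_+\times\mathbb S^k_+$. Use one polyhedron for the linear conditions in (2.3) and one quadric for each remaining constraint. A Slater point $X$, with $S=W(X)^TW(X)+\epsilon I$ and $\epsilon$ small, gives a point of the polyhedron that is interior to the other sets. Hence the KKT system is solvable for every $C$. Proposition 2.3 now gives admissibility and convergence. □

## 3. Lower Bounds for Reformulations

A *corner of rank $\rho$* is a matrix $\bar X\succeq0$ of rank $\rho$ with two properties. First, $q_i(\bar X)=0$ for all $i$. Second, the gradients $\nabla q_i(\bar X)$ have linearly independent projections onto the tangent space at $\bar X$ of the manifold of rank-$\rho$ symmetric matrices. The second property is the usual constraint nondegeneracy.

A corner implies Slater's condition: move along the manifold to make all $q_i$ negative, then add a small multiple of $I$. Corners persist under small changes of the data, by the implicit function theorem. If $m\le\rho(\rho+1)/2$, then for any $Q=(Q_1,\dots,Q_m)$ we can create one, since $B_i$ and $c_i$ let us prescribe the gradient and value of $q_i$ at $\bar X$.

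A statement holds for *generic $Q$* if it holds outside a closed semialgebraic set of lower dimension that depends only on $n$ and $m$. In particular, the exceptional set does not depend on $B_i$ or $c_i$. The hypotheses of our lower bounds therefore hold on nonempty open sets of data.

We use the following standard facts [4, 5].

- **(S1)** First-order formulas in semialgebraic data define semialgebraic sets. Closures and semialgebraic images do not increase dimension. In a family with fibres of constant dimension, the dimensions of base and fibre add. A semialgebraic subset of $\mathbb R^d$ either has interior points or has dimension less than $d$ and measure zero.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** A semialgebraic map on a smooth semialgebraic manifold is smooth on a dense open semialgebraic subset. A semialgebraic function of one variable has one-sided limits in $[-\infty,\infty]$.

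**Proposition 3.1.** *Suppose $F$ has a corner of rank $n$ and a reformulation with $p$ quadrics and semidefinite cones of orders $k_l$. Then on some subspace $V\subset\mathbb S^n$ of codimension $m$,*

$$\langle h,Q_ih\rangle=\sum_l\langle Z_{il},W_l(h)^TW_l(h)\rangle+\sum_{j=1}^pz_{ij}R_j(h),\qquad i=1,\dots,m.\tag{3.1}$$

*Here $W_l:V\to\mathbb R^{r_l\times s_l}$ is linear, $r_l+s_l\le k_l$, $Z_{il}\in\mathbb S^{s_l}$, $z_{ij}\in\mathbb R$, and the $R_j$ are quadratic forms.*

**Proof.** Let $F'$ be the convex set obtained from (2.1) by dropping $X\succeq0$. It agrees with $F$ on positive definite matrices. Each quadric is an affine preimage of a second-order cone, and each polyhedron is an affine preimage of an orthant. Thus

$$F'=\{X:\exists y,\ \mathcal A(X,y)\in\mathcal K\},$$

where $\mathcal K$ is a product of the semidefinite cones, $p$ second-order cones, and rays.

Replace $\mathcal K$ by its smallest face containing all feasible values of $\mathcal A$. Restrict $(X,y)$ to the affine subspace $\mathcal L$ that $\mathcal A$ maps into the span of this face. The new cone is a product of the same kind, with no larger orders and no more second-order cones. The system is now strictly feasible.

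Near the corner, the equations $q_i=0$ define a manifold $\Sigma\subset F$ of codimension $m$ consisting of positive definite matrices. By (S2), choose a feasible $y(X)$ semialgebraically on $\Sigma$, and put $u(X)=\mathcal A(X,y(X))$. After shrinking $\Sigma$, we may assume that $u$ is smooth and that each semidefinite component has constant rank. We may also assume that each other component is always zero, always interior, or always a nonzero boundary point.

Fix $X_0\in\Sigma$, and let $V$ be the tangent space there. The function $-\langle\nabla q_i(X_0),X-X_0\rangle$ is nonnegative on $F'$ near $X_0$, hence on all of $F'$ by convexity. It vanishes at $X_0$. By conic duality it equals $\langle\lambda_i,\mathcal A(X,y)\rangle$ on $\mathcal L$ for some $\lambda_i\in\mathcal K^*$. Since $q_i=0$ on $\Sigma$,

$$\tfrac12\langle X-X_0,Q_i(X-X_0)\rangle=\sum_j\langle\lambda_{ij},u_j(X)\rangle,\qquad X\in\Sigma,\tag{3.2}$$

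where $j$ runs over the factors of $\mathcal K$. Each summand is nonnegative and vanishes at $X_0$, so it has a well-defined Hessian on $V$.

If $u_j$ is zero or interior, the summand vanishes identically. This covers all rays. If $u_j(X_0)$ is a nonzero boundary point of a second-order cone, all the $\lambda_{ij}$ lie on the single dual ray orthogonal to it. The Hessians are then multiples $z_{ij}R_j$ of one form.

For a semidefinite factor, apply a congruence so that $u_l(X_0)=\operatorname{Diag}(I_{r_l},0)$. Then $\lambda_{il}=\operatorname{Diag}(0,\frac12Z_{il})$ for some $Z_{il}$. Constant rank implies that, near $X_0$,

$$u_l=\begin{pmatrix}U&W\\W^T&W^TU^{-1}W\end{pmatrix},\qquad U(X_0)=I,\quad W(X_0)=0.$$

The Hessian of the summand is therefore $\langle Z_{il},W_l(h)^TW_l(h)\rangle$ with $W_l=DW(X_0)$. Taking Hessians in (3.2) proves (3.1). □

We identify operators on $\mathbb S^n$ with $N\times N$ matrices, and write $Q_\theta=\sum_i\theta_iQ_i$ for $\theta\in\mathbb R^m$.

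**Lemma 3.2.** *Let $\mathcal M$ be a semialgebraic set of $t$-tuples of $N\times N$ matrices with $\dim\mathcal M+tm<tN(N+1)/2$. For generic $Q$, there are no linearly independent $\theta^1,\dots,\theta^t$ with $(Q_{\theta^1},\dots,Q_{\theta^t})\in\mathcal M$. Here the exceptional set also depends on $\mathcal M$.*

**Proof.** For fixed independent $\theta^a$, the linear map $Q\mapsto(Q_{\theta^a})_a$ is onto the space of symmetric $t$-tuples. The preimage of $\mathcal M$ thus has codimension greater than $tm$. The $\theta^a$ range over a set of dimension $tm$, so the union of these preimages has positive codimension. □

The next theorem is the counterpart of Theorem 2.5.

**Theorem 3.3.** *Let $Q$ be generic and let $F$ have a corner of rank $n$. Every reformulation of $F$ with $p=m-t<m$ quadrics satisfies*

$$K\ge\max\{t,2\}\,(N-11m).$$

**Proof.** We may assume $N>11m$. In (3.1), choose independent $\theta^1,\dots,\theta^t$ with $\sum_i\theta^a_iz_{ij}=0$ for all $a$ and $j$. Extend the $W_l$ linearly to $\mathbb S^n$. Each $Q_{\theta^a}$ is then the matrix of a form $\sum_l\langle Z'_{al},W_l^TW_l\rangle$ plus a remainder. The form of the remainder vanishes on $V$, so its rank is at most $2m$.

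Since $\sum_lr_ls_l\le K/2$, the $W_l$ have at most $NK/2$ coefficients. The $Z'_{al}$ have at most $tK$, and the remainders range over a set of dimension at most $4mNt$. Only finitely many lists $(k_l,r_l,s_l)$ have $K$ below the claimed bound. Applying Lemma 3.2 to each, we find that for generic $Q$ such a list can occur only if

$$NK/2+tK+4mNt+tm\ge tN(N+1)/2.$$

This gives $K(N+2t)\ge tN(N-9m)$, and hence $K\ge t(N-11m)$.

We also have $\operatorname{rank}Q_{\theta^1}\le\sum_lr_ls_l+2m\le K/2+2m$. Symmetric matrices of corank at least $m+1$ have codimension $(m+1)(m+2)/2>m$. Lemma 3.2, applied to a single matrix, gives $\operatorname{rank}Q_{\theta^1}\ge N-m$. Thus $K\ge2(N-3m)$. □

For $m=o(n^2)$, the worst-case order of a single cone replacing $t$ constraints therefore lies between

$$(1-o(1))\,n\sqrt{\max\{t,2\}}\quad\text{and}\quad(1+o(1))\,n\sqrt{2\lceil t/2\rceil}.$$

## 4. The General Case

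An admissible method need not come from a reformulation, so conic duality is no longer available. Instead we compute the second derivative of $P_F$ in two ways, from the method and from the KKT conditions.

Fix an admissible method with $p<m\le N$. Let $\Pi:\mathbb R^K\to\mathbb R^K$ be the projection onto the product of its semidefinite cones. It is smooth at each $z$ whose blocks are all nonsingular. Define $\mathcal M(d,t,e)$ as the closure of the set of tuples of $d\times d$ matrices

$$\big(A'\,D^2\Pi(z)[y_i,\cdot]\,A+E_i\big)_{i=1}^t,$$

where $z$ has nonsingular blocks, $y_i\in\mathbb R^K$, $A\in\mathbb R^{K\times d}$, $A'\in\mathbb R^{d\times K}$, and $\operatorname{rank}E_i\le e$. This semialgebraic set depends on the method only through the orders $k_l$, and

$$\dim\mathcal M(d,t,e)\le2dK+(t+1)K+2det.\tag{4.1}$$

Multiplying all members of a tuple by a common $d'\times d$ matrix on the left and a common $d\times d'$ matrix on the right maps $\mathcal M(d,t,e)$ into $\mathcal M(d',t,e)$. Adding matrices of rank at most $e'$ maps it into $\mathcal M(d,t,e+e')$.

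**Proposition 4.1.** *Let $P_F$ be smooth on an open ball $\mathcal O$. There are $C\in\mathcal O$ and a subspace $\mathcal E\subset\mathbb S^n$ of codimension $p$ such that, for every $t$ and all $h_1,\dots,h_t\in\mathcal E$,*

$$\big(D^2P_F(C)[h_i,\cdot]\big)_{i=1}^t\in\mathcal M(N,t,3p).$$

**Proof.** We approximate the fixed point equations by nonsingular equations, differentiate these, and pass to the limit.

*Step 1: Perturbed equations.* Let $v=(w,z_1,\dots,z_L)$ and $u_j=P_{\Omega_j}(z_j)$. For $0<\epsilon<1$ and $\|\xi\|\le\epsilon$, consider

$$w=(1-\epsilon)a_0(C,w,u)+\xi_0,\qquad z_j=a_j(C,w,u_1,\dots,u_{j-1})+\xi_j.\tag{4.2}$$

The last $L$ equations determine $z$ as a continuous function of $w$. Projections are Lipschitz, so the resulting $a_0(C,w,u)$ differs from $T_C(w)$ by $O(\epsilon)$, uniformly in $w$. By (b), the right side of the first equation lies within $(1-\epsilon)\|w-w^*\|+\epsilon R$ of $w^*$, where $R$ is independent of $w,\epsilon,\xi$. Brouwer's theorem gives a solution with $\|w-w^*\|\le R$. Thus, for each $C$, system (4.2) has solutions bounded independently of $\epsilon$ and $\xi$.

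*Step 2: Nonsingular solutions.* Each $P_{\Omega_j}$ is smooth on a dense open semialgebraic set $O_j$. For a semidefinite cone, take the nonsingular matrices. For a polyhedron, take the points where the projection is locally affine. For a quadric, take the set described in Step 4.

System (4.2) has the form $\Phi_\epsilon(v)+\Gamma_\epsilon C=\xi$. Here $\Gamma_\epsilon$ is linear, and $\Phi_\epsilon$ is a Lipschitz map between spaces of equal dimension. Call $v$ regular if every $z_j\in O_j$ and $D\Phi_\epsilon(v)$ is invertible. By Sard's theorem and the Lipschitz property, the image of the nonregular points has measure zero. By Fubini's theorem, almost every $\xi$ is such that the set of $C$ admitting a nonregular solution has empty interior.

This is a first-order condition on $(\epsilon,\xi)$. By (S2), choose such a $\xi(\epsilon)$ semialgebraically, with $\|\xi(\epsilon)\|\le\epsilon$. Then choose a least-norm solution $v(\epsilon,C)$ semialgebraically, and let $X_\epsilon(C)=o(C,w,u)$ be its output. For fixed $C$ these solutions are bounded. Their cluster points as $\epsilon\downarrow0$ give fixed points of $T_C$. By (a),

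$$X_\epsilon(C)\to P_F(C)\quad\text{for every }C.\tag{4.3}$$

We use the following uniformity principle. Suppose that, for each $C$ in an open ball, a semialgebraic property of $(\epsilon,C)$ holds for all small $\epsilon>0$. Then it holds on $(0,\epsilon_0)\times\mathcal O'$ for some $\epsilon_0>0$ and some smaller ball $\mathcal O'$. Indeed, the threshold for $\epsilon$ is a positive semialgebraic function of $C$, and it is continuous somewhere by (S3).

The pairs $(\epsilon,C)$ at which $v$ is nonsmooth or nonregular lie in a semialgebraic null set. For almost every $C$, its slice in $\epsilon$ is null and hence finite. After shrinking $\mathcal O$, we may therefore assume that $v$ is smooth and regular on $(0,\epsilon_0)\times\mathcal O$.

*Step 3: Convergence of derivatives.* Let $f$ be smooth and semialgebraic on this product, with $f(\epsilon,C)\to0$ for almost every $C$. We claim that each partial derivative $\partial f$ with respect to $C$ has the same property.

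Otherwise, by (S1) and (S3), there are $\eta>0$, a sign, and a ball on which $\pm\partial f(\epsilon,C)>\eta$ for all small $\epsilon$. On a smaller ball this holds uniformly in small $\epsilon$, while $f\to0$ at every point. Integrating along a coordinate segment gives a contradiction.

Apply the claim twice to the coordinates of $X_\epsilon-P_F$, starting from (4.3). We can then fix $C\in\mathcal O$ with

$$D^2X_\epsilon(C)\to D^2P_F(C).\tag{4.4}$$

*Step 4: The second derivative.* Put $A_j=D_Cz_j$. Differentiating (4.2) twice gives

$$D\Phi_\epsilon\,D^2v[h,h']=-D^2\Phi_\epsilon[Dv\,h,Dv\,h'].$$

The only nonlinear terms in $\Phi_\epsilon$ and in the output are the projections. Since $D\Phi_\epsilon$ is invertible, there are linear maps $A_j'$ with

$$D^2X_\epsilon(C)[h,h']=\sum_jA_j'\,D^2P_{\Omega_j}(z_j)[A_jh,A_jh'].\tag{4.5}$$

Polyhedra contribute zero. We show that a quadric has a linear functional $\ell$, depending on $z$, such that $D^2P_\Omega(z)[y,\cdot]$ has rank at most three whenever $\ell(y)=0$.

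Let $\Omega=\{q\le0\}$. If $q$ is never negative, then $\Omega$ is affine and the second derivative vanishes. Otherwise take $O=\{q\ne0\}$. Inside $\Omega$ the projection is the identity. Outside, $u=P_\Omega(z)$ and its multiplier $\nu>0$ are smooth and satisfy $u+\nu\nabla q(u)=z$. Put $\ell=D\nu$ and $H=\nabla^2q$. For $\ell(y)=0$,

$$(I+\nu H)D^2u[y,y']=-\ell(y')H\,Du\,y-D^2\nu[y,y']\nabla q(u).$$

As a function of $y'$, this has rank at most two.

For a second-order cone, write $z=(z_0,x)$ and take $O=\{\|x\|\ne|z_0|\}$. The projection is locally linear if $\|x\|<|z_0|$. Otherwise it equals $\frac12(z_0+\|x\|,\ x+\phi x)$ with $\phi=z_0/\|x\|$. Put $\ell=D\phi$. For $y=(y_0,\bar y)$ with $\ell(y)=0$, the second derivative takes values in the span of $(1,0)$, $(0,x)$ and $(0,\bar y)$.

Choose a subspace $\mathcal E_\epsilon$ of codimension $p$ on which all the functionals $\ell_jA_j$ vanish. By (4.5), the assertion holds with $X_\epsilon$ and $\mathcal E_\epsilon$ in place of $P_F$ and $\mathcal E$. Along a sequence $\epsilon\downarrow0$, these subspaces converge to a subspace $\mathcal E$. Approximate each $h_i\in\mathcal E$ by vectors in $\mathcal E_\epsilon$. The result follows from (4.4), because $\mathcal M(N,t,3p)$ is closed. □

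Write $P_+$ for the projection onto $\mathbb S^n_+$. Let $Z$ be nonsingular, with eigenvalues $\lambda_x$, and put $J=DP_+(Z)$. In an eigenbasis of $Z$, the Daleckii–Krein formulas [3, Chapter V] read

$$(Jh)_{xy}=f_{xy}h_{xy},\qquad\langle D^2P_+(Z)[Y,h],h\rangle=2\sum_{x,y,z}f_{xyz}Y_{xy}h_{yz}h_{zx},\tag{4.6}$$

and $D^2P_+(Z)[Y,\cdot]$ is self-adjoint. Here $f_{xy}$ and $f_{xyz}$ are the first and second divided differences of $\max\{\cdot,0\}$ at the indicated eigenvalues.

The number $f_{xy}$ is zero if both eigenvalues are negative, and positive otherwise. Thus $J\succeq0$, and its range is the tangent space of the fixed-rank manifold at $P_+(Z)$. Also, $f_{xyz}>0$ when both signs occur.

**Proposition 4.2.** *Let $F$ have a corner of rank $\rho$. There are a nonsingular $Z$ with $\rho$ positive eigenvalues, a subspace $\mathcal Y\subset\mathbb S^n$ of codimension at most $2m$, and a subspace $\Theta\subset\mathbb R^m$ of dimension at least $m-p$ with the following property. For every $t$, each $t$-tuple whose members have the form*

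$$D^2P_+(Z)[Y,\cdot]\quad(Y\in\mathcal Y)\qquad\text{or}\qquad JQ_\theta J\quad(\theta\in\Theta)$$

*belongs to $\mathcal M(N,t,5m)$.*

**Proof.** Let $\bar X$ be the corner, and let $\bar Z$ be $\bar X$ minus the orthogonal projector onto $\ker\bar X$. Consider

$$X=P_+(Z),\qquad C=Z+\sum_i\mu_ig_i,\qquad q_i(X)=0,\tag{4.7}$$

where $g_i=\nabla q_i(X)$. At $\bar Z$, the corner condition says that $(\langle g_i,Jg_j\rangle)_{ij}$ is positive definite. Hence the equations $q_i(P_+(Z))=0$ locally define a manifold $\mathcal Z$ of codimension $m$, with tangent space

$$V=\{h:\langle g_i,Jh\rangle=0,\ i=1,\dots,m\}.$$

The map $(Z,\mu)\mapsto C$ on $\mathcal Z\times\mathbb R^m$ has derivative

$$G(h,\theta)=h+Q_\mu Jh+\sum_i\theta_ig_i.$$

This is invertible at $(\bar Z,0)$, so the map is a local diffeomorphism. Choose a ball $\mathcal O$ in its image on which $\mu>0$. There (4.7) is the KKT system of (1.2), so $P_F(C)=X$ is smooth.

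Take $C\in\mathcal O$ and $\mathcal E$ from Proposition 4.1, and evaluate $Z,J,V,G$ at this $C$. Let $Y,h,h'\in V$. A double prime will denote the second derivative with respect to $C$ in the directions $G(Y,\theta)$ and $G(h,0)$. From (4.7),

$$X''=JZ''+D^2P_+(Z)[Y,h],\qquad Z''+Q_\mu X''+Q_\theta Jh+\sum_i\mu_i''g_i=0.$$

Since $\langle g_i,Jh'\rangle=0$, it follows that

$$\begin{aligned}\langle X'',G(h',0)\rangle&=\langle D^2P_+(Z)[Y,h],h'\rangle+\langle Z''+Q_\mu X'',Jh'\rangle\\&=\langle D^2P_+(Z)[Y,h]-JQ_\theta Jh,\ h'\rangle.\end{aligned}\tag{4.8}$$

Set $\mathcal Y=\{Y\in V:G(Y,0)\in\mathcal E\}$ and $\Theta=\{\theta:G(0,\theta)\in\mathcal E\}$. These have the stated dimensions. Let $G_0h=G(P_Vh,0)$. Multiply the tuples of Proposition 4.1 by $G_0^T$ on the left and $G_0$ on the right. By (4.8), every tuple $(M_i)$ in the statement satisfies $(P_VM_iP_V)_i\in\mathcal M(N,t,3p)$. Finally, $M_i-P_VM_iP_V$ has rank at most $2m$, and $3p+2m\le5m$. □

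**Theorem 4.3.** *Let $Q$ be generic and let $F$ have a corner of rank $n$. Every admissible method for $F$ with $p=m-t<m$ quadric projections satisfies*

$$K\ge\tfrac t4\,(N-22m).$$

**Proof.** We may assume $N>22m$. Here $J=I$, so Proposition 4.2 gives independent $\theta^1,\dots,\theta^t$ with $(Q_{\theta^a})_a\in\mathcal M(N,t,5m)$. Apply Lemma 3.2 and (4.1) to the finitely many lists $(k_l)$ with $K$ below the claimed bound. For generic $Q$, such a list can occur only if

$$2NK+(t+1)K+10mNt+tm\ge tN(N+1)/2.$$

This implies $4K(N+m)\ge tN(N-21m)$, and the bound follows. □

For $K=N>110m$, this shows that at most four projections can be saved. To rule out any saving, we use a corner at which the semidefinite constraint is also active.

**Theorem 4.4.** *Let $n\ge150m$, let $Q$ be generic, and let $F$ have a corner of rank $\rho=\lfloor n/2\rfloor$. Every admissible method for $F$ with fewer than $m$ quadric projections satisfies*

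$$K\ge\frac{73}{64}\Big(1-\frac{14m}{n}\Big)N>N.$$

*Hence, among admissible methods with one semidefinite projection of order $n$, the modified ADM uses the least possible number of quadric projections.*

**Proof.** Take $Z,\mathcal Y,\Theta$ from Proposition 4.2 and work in an eigenbasis of $Z$. Label the positive eigenvalues $1,\dots,\rho$, and label $\rho$ of the negative ones $1',\dots,\rho'$. For $\omega\in\mathbb R^\rho$, let $Y(\omega)$ have the entry $\omega_i$ in positions $ii'$ and $i'i$, and zeros elsewhere.

The condition $Y(\omega)\in\mathcal Y$ imposes at most $2m$ linear equations. Put $\nu=\rho-2m$. After relabelling, we can prescribe $\omega_1,\dots,\omega_\nu$ freely and still satisfy this condition.

For $i<j\le\nu$, let $U_{ij}$ be the four-dimensional space of symmetric matrices supported on the positions $ij,\ i'j',\ i'j,\ ij'$ and their transposes. The direct sum $U$ of these spaces has dimension

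$$d=2\nu(\nu-1)\ge\tfrac12(n-4m-1)(n-4m-3)\ge(1-13m/n)N.\tag{4.9}$$

Let $\Delta(\omega)$ be the matrix of the form $\langle D^2P_+(Z)[Y(\omega),h],h\rangle$ on $U$. By (4.6), it is block diagonal with respect to the $U_{ij}$. The form on $U_{ij}$ is

$$4\begin{pmatrix}h_{ij}&h_{i'j'}\end{pmatrix}\begin{pmatrix}\omega_if_{ii'j}&\omega_jf_{jj'i}\\\omega_jf_{jj'i'}&\omega_if_{ii'j'}\end{pmatrix}\begin{pmatrix}h_{i'j}\\h_{ij'}\end{pmatrix}.$$

All four divided differences are positive. The determinant of this block of $\Delta(\omega)$ is therefore a nonzero multiple of $(\omega_i^2-\kappa_{ij}^2\omega_j^2)^2$, with $\kappa_{ij}>0$.

Choose $\omega$ so that $\Delta_1=\Delta(\omega)$ is invertible, and let $\Delta_2=\Delta(\tilde\omega)$. The eigenvalues of $\Delta_1^{-1}\Delta_2$ on $U_{ij}$ are

$$\frac{\tilde\omega_i\pm\kappa_{ij}\tilde\omega_j}{\omega_i\pm\kappa_{ij}\omega_j}.$$

Different pairs $(i,j)$ give different linear functions of $\tilde\omega$. We can thus choose $\tilde\omega$ so that the blocks have pairwise disjoint spectra.

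Suppose invertible matrices $G',G$ satisfy $G'\Delta_aG=\Delta_a$ for $a=1,2$. Then $G$ commutes with $\Delta_1^{-1}\Delta_2$. It is therefore block diagonal with $4\times4$ blocks, and it determines $G'$. So the stabilizer of $(\Delta_1,\Delta_2)$ under left and right multiplication has dimension at most $4d$, and the orbit has dimension at least $2d^2-4d$.

The set $\mathcal M(d,3,5m)$ is invariant under this action, so its fibres over the points of the orbit all have the same dimension. By (4.1), the fibre

$$\mathcal G=\{M:(\Delta_1,\Delta_2,M)\in\mathcal M(d,3,5m)\}$$

satisfies

$$\dim\mathcal G\le(2d+4)K+30md-2d^2+4d.\tag{4.10}$$

Choose $0\ne\theta\in\Theta$. By Proposition 4.2, the matrix of the form $\langle Jh,Q_\theta Jh\rangle$ on $U$ lies in $\mathcal G$. On $U_{ij}$, the operator $J$ annihilates only the entry $i'j'$, so $\dim JU=3d/4$.

Now fix the eigenvalues, the eigenbasis, $\theta$, and the first $\nu$ entries of $\omega$ and $\tilde\omega$. The linear map from $Q$ to the form $\langle Jh,Q_\theta Jh\rangle$ on $U$ has rank at least $\frac12(3d/4)^2$. The $Q$ for which this form lies in $\mathcal G$ therefore have codimension at least $\frac9{32}d^2-\dim\mathcal G$. The quantities we fixed range over a semialgebraic set of dimension at most $N+m+2\nu\le2N$, and $2N\le4d$ by (4.9).

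Again only finitely many lists $(k_l)$ have $K$ below the claimed bound. By (4.10), for generic $Q$ such a list can occur only if

$$\tfrac9{32}d^2\le(2d+4)K+30md-2d^2+8d.$$

Thus $(2d+4)K\ge\frac{73}{32}d^2-38md$, which gives $K\ge\frac{73}{64}d-22m$. Use (4.9) and $22m\le mN/n$ to obtain the stated bound. It exceeds $N$ because $\frac{73}{64}\cdot\frac{136}{150}>1$. The modified ADM is admissible because a corner implies Slater's condition. □

## 5. Examples

### 5.1. Covariance Estimation with Several Trust Regions

Sun and Zhang [16] estimate a covariance matrix inside one trust region. With $m$ weighted trust regions and no linear constraints, the model becomes

$$\min\ \tfrac12\|X-C\|^2\quad\text{s.t.}\quad\tfrac12\langle X-C_i,Q_i(X-C_i)\rangle\le\varepsilon_i\ \ (i\le m),\quad X\succeq0.\tag{5.1}$$

Every set (1.1) with $Q_i\succ0$ has this form, so our lower bounds apply to open sets of instances of (5.1).

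Some assumption on the weights is necessary. If all $Q_i=I$, the quadratic constraints are equivalent to the existence of a scalar $\sigma$ with

$$\tfrac12\|X\|^2\le\sigma,\qquad\sigma-\langle C_i,X\rangle+\tfrac12\|C_i\|^2\le\varepsilon_i\quad(i\le m).$$

Algorithm 2.2 then uses only one quadric projection, whatever the value of $m$.

### 5.2. The Size of the Bounds

Table 1 evaluates the bounds for $n=2000$, the largest order tested in [16]. It shows the worst-case order of one additional semidefinite cone that replaces all $m$ quadratic constraints.

**Table 1: Order of the additional cone for $n=2000$**

| $m$ | Necessary (Theorem 3.3) | Sufficient (Theorem 2.5) |
|---:|---:|---:|
| 2 | 2829 | 2832 |
| 10 | 6326 | 6337 |
| 100 | 19999 | 20105 |
| 1000 | 63087 | 64262 |

## 6. Concluding Remarks

For $n\ge150m$, the projection count of the modified ADM is optimal in the worst case among admissible methods with a single semidefinite projection of order $n$. For $m=o(n^2)$ and problems satisfying Slater's condition, the worst-case semidefinite dimension needed to save $t\ge1$ projections is $\Theta(tn^2)$.

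These results concern exact solutions and the content of one iteration. They do not bound the number of iterations, and they do not cover other nonlinear operations such as line searches. Exactness is essential, since ellipsoids have compact polyhedral approximations [2].

Three questions remain open. For general methods with $t\to\infty$ and $m=o(n^2)$, the optimal coefficient of $tN$ lies between $1/4$ and $1$. For reformulations with fixed odd $t\ge3$, the optimal coefficient of $N$ lies between $t$ and $t+1$. Finally, our hard operators $Q_i$ are generic, and we have not constructed an explicit family.

## References

[1] Ben-Tal, A. & Nemirovski, A. (2001). *Lectures on Modern Convex Optimization*. Philadelphia, SIAM.

[2] Ben-Tal, A. & Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 193-205.

[3] Bhatia, R. (1997). *Matrix Analysis*. New York, Springer.

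[4] Bochnak, J., Coste, M. & Roy, M.-F. (1998). *Real Algebraic Geometry*. Berlin, Springer.

[5] van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

[6] Fan, K. & Pall, G. (1957). Imbedding conditions for Hermitian and normal matrices. *Canadian Journal of Mathematics*, 9, 298-304.

[7] Fawzi, H. & Safey El Din, M. (2018). A lower bound on the positive semidefinite rank of convex bodies. *SIAM Journal on Applied Algebra and Geometry*, 2, 126-139.

[8] Gouveia, J., Parrilo, P.A. & Thomas, R.R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38, 248-264.

[9] Gouveia, J., Robinson, R.Z. & Thomas, R.R. (2015). Worst-case results for positive semidefinite rank. *Mathematical Programming*, 153, 201-212.

[10] Li, G. & Shu, K. (2026). Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089.

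[11] Malitsky, Y. & Tam, M.K. (2023). Resolvent splitting for sums of monotone operators with minimal lifting. *Mathematical Programming*, 201, 231-262.

[12] Ryu, E.K. (2020). Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Mathematical Programming*, 182, 233-273.

[13] Saunderson, J. (2020). Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization*, 30, 1033-1047.

[14] Scheiderer, C. (2020). Second-order cone representation for convex subsets of the plane. arXiv:2004.04196.

[15] Strassen, V. (1973). Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 184-202.

[16] Sun, J. & Zhang, S. (2010). A modified alternating direction method for convex quadratically constrained quadratic semidefinite programs. *European Journal of Operational Research*, 207, 1210-1220.

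[17] Toh, K.-C. (2008). An inexact primal-dual path following algorithm for convex quadratic SDP. *Mathematical Programming*, 112, 221-254.
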